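\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{latexsym,amssymb,amsmath,cite}

\def\G{\mathcal{G}}
\newcommand{\F}{{\mathbb F}_p}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{\LARGE \bf String Stability of Leader-following Multi-agent Systems over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical single-input linear agents over $\F$ follow a leader by static relative-state feedback. We ask how many nonzero inputs a follower may need after the leader applies one. This Hamming gain is minimized over all consensus networks in which some follower is at least $D$ hops from the leader. For stabilizable agents whose characteristic polynomial has at least three terms, the minimum grows at least like $D^{\varepsilon}$ and at most like $D^{1-\varepsilon}$, where $\varepsilon>0$ depends on the agent, whereas a tree of depth $D$ has gain of order $D$. For such agents of second order, the minimum is $D^{\theta_p}$ up to a logarithmic factor, with an explicit $\theta_p\in[1/2,1)$. We also find the least order of a common, internally stabilizing, linear dynamic controller that keeps the gain bounded.
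\end{abstract}

\section{Introduction}

Finite fields give an exact model for agents that store and exchange finitely many symbols \cite{sun13},\cite{pas14}. Xu and Hong \cite{xu14} posed the leader-following problem for higher-order agents in this model. They showed that, on a directed acyclic graph, non-nilpotent agents can reach consensus exactly when they are stabilizable and all followers have the same nonzero in-degree. Later criteria use transition graphs and characteristic polynomials \cite{lin24} or treat general high-dimensional networks \cite{zou24}. In \cite{hen26}, identical agents were synchronized on digraphs that may contain cycles, and admissible graphs were generated algorithmically. These results decide whether a network reaches consensus. To our knowledge, the amplification of a disturbance by such a network has not been studied.

Over the real numbers, this is the subject of string stability \cite{swa96}. For instance, double integrators that measure only the distance to their predecessors amplify disturbances under every common linear controller \cite{sei04}. A signal over $\F$ has no magnitude, but one can count its nonzero symbols. It is suggested in \cite{xu14} that the leader may have an input of its own. If the leader uses this input once, how many times must a distant follower use its input, and how much can a good topology help?

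This paper answers the question for the single-input agents and the protocol of \cite{xu14}, on fixed digraphs with any number of followers. Let $\Gamma^*(D)$ be the least amplification among consensus networks of depth at least $D$. For stabilizable, non-nilpotent agents we prove the following.
\begin{itemize}
\item $\Gamma^*$ is bounded if and only if the characteristic polynomial of the agent has two terms. Otherwise it lies between constant multiples of $D^\varepsilon$ and $D^{1-\varepsilon}$. Trees have gain proportional to their depth, so they are far from optimal.
\item For second-order agents with three terms, $\Gamma^*(D)=D^{\theta_p+o(1)}$, with $\theta_p$ given by (\ref{eqnTheta}). In particular $\theta_2=1/2$.
\item A common dynamic controller that makes all errors and controller states vanish can keep the gain bounded exactly when its order reaches an explicit threshold. For double integrators the threshold is $p-2$.
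\end{itemize}

The proofs count the terms of composite polynomials $h(T(w))$. For trees, $h$ is a monomial, and such counts are familiar from additive cellular automata \cite{wil87}. For general $h$, the closest result is that of Zannier \cite{zan07}: over $\mathbb C$, if $T$ is not of the form $aw^k+a'$ and $h(T)$ has $l$ terms, then $\deg h\le 2l(l+1)$. This fails over $\F$, where $T^{p^r}$ has as few terms as $T$. We prove a substitute for spanning sets of polynomials. We also extend the weight-retaining inequality of Massey, Costello and Justesen \cite{mas73}.

Section 2 collects the tools, and section 3 defines the gain. Section 4 contains the lemmas, the theorems and an example. Section 5 concludes.

\section{Preliminaries}

\subsection{Polynomials over Finite Fields}

Let $p$ be a prime. For a polynomial $f$, let $\supp f$ be the set of exponents that occur in $f$, let $\wt f=|\supp f|$, and let $\ord f=\min\supp f$. If $f\in\F[w]$ and $q$ is a power of $p$, then $f(w)^q=f(w^q)$.

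For nonnegative integers, write $e\preceq a$, and say that $a$ \emph{dominates} $e$, if each base-$p$ digit of $e$ is at most the corresponding digit $a_j$ of $a$. The number of such $e$ is
$$P(a)=\prod_j(a_j+1).$$
By Lucas' theorem, $\wt\,(1-w)^a=P(a)$.

\subsection{Function Fields}

Let $\KK$ be a function field in one variable over $\F$, and let $q$ be a power of $p$. We use two standard facts \cite{sti09}. First, $[\KK:\KK^q]=q$, and if $\KK$ is separable algebraic over $\F(\tau)$, then $1,\tau,...,\tau^{q-1}$ is a basis of $\KK$ over $\KK^q$. Second, for a nonzero maximal ideal $I$ of a subring $\OO\subset\KK$, there is a valuation $v:\KK^*\to\mathbb Z$ that is positive on $I\setminus\{0\}$ and zero on $\OO\setminus I$.

\begin{dfn}
A \emph{$q$-map} is an additive map $\sigma:\KK\to\KK$ such that $\sigma(g^q\Phi)=g\,\sigma(\Phi)$ for all $g,\Phi\in\KK$.
\end{dfn}

A $q$-map is a $\KK^q$-linear functional followed by the $q$-th root, so its values on a $\KK^q$-independent set can be prescribed freely. A nonzero $q$-map is onto. The composition of a $q$-map and a $q'$-map is a $qq'$-map.

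\subsection{Digit Counting}

Put $\zeta(\beta)=\sum_{e=1}^p e^{-\beta}$ and define $\theta_p$ by
\begin{equation}\label{eqnTheta}
\frac1{\theta_p}=\min_{\beta\ge0}\big(\beta+2\log_p\zeta(\beta)\big).
\end{equation}
Taking $\beta=0$ gives $\theta_p\ge1/2$. From $\zeta(\beta)>1$ and $\zeta(\beta)\ge p^{1-\beta}$ we get $\theta_p<1$. Taking $\beta=1$ then shows that $\theta_p\to1$ as $p\to\infty$. The first values are $\theta_2=1/2$, $\theta_3\approx0.5025$ and $\theta_5\approx0.511$.

\begin{lem}\label{lemCount}
Let $Z_r$ be the number of integers $0\le a<p^r$ with $P(a)\le p^{r/2}$. There is $c>0$ such that $Z_r\ge c\,r^{-1/2}p^{r/(2\theta_p)}$ for all $r\ge1$.
\end{lem}

{\bf Proof:} For $p=2$, symmetry gives $Z_r\ge2^{r-1}$. For odd $p$ we use the theorem of Bahadur and Ranga Rao \cite{bah60}. It implies that, if $X_1,X_2,...$ are independent copies of a finitely valued variable $X$ with $\mathbb EX>0$ and $\Pr(X<0)>0$, then
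$$\Pr\Big(\sum_{j=1}^rX_j\le0\Big)\ge \frac{c}{\sqrt r}\Big(\min_{\beta\ge0}\mathbb E\exp(-\beta X)\Big)^r.$$
Take $X=\ln(e/\sqrt p)$ with $e$ uniform on $\{1,...,p\}$. Then $\mathbb EX>0$ because $(p!)^2>p^p$. The probability equals $Z_r/p^r$, and $\mathbb E\exp(-\beta X)=p^{\beta/2-1}\zeta(\beta)$. \hfill$\Box$

\section{Problem Statement}

Consider a leader $0$ and followers $1,...,N$ with dynamics
\begin{equation}\label{eqnAgent}
x_i(k+1)=Ax_i(k)+bu_i(k),\quad i=0,...,N,
\end{equation}
where $A\in\F^{n\times n}$ and $b\in\F^{n\times1}$. The input $u_0$ is external. As in \cite{xu14}, the followers use
\begin{equation}\label{eqnControl}
u_i=Ke_i,\qquad e_i=\sum_{j=0}^Na_{ij}(x_j-x_i),
\end{equation}
with $K\in\F^{1\times n}$, $a_{ij}\in\F$ and $a_{ii}=0$. The digraph $\G$ has an edge from $j$ to $i$ when $a_{ij}\ne0$. The \emph{in-degree} of follower $i$ is $d_i=\sum_ja_{ij}\in\F$. Let $L\in\F^{N\times N}$ have diagonal entries $d_i$ and off-diagonal entries $-a_{ij}$. We abbreviate directed acyclic graph to DAG. A \emph{tree} is a DAG in which each follower has exactly one incoming edge.

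Throughout, $A$ is not nilpotent and $(A,b)$ is stabilizable, that is, $A-bK$ is nilpotent for some $K$.

\begin{dfn}
The pair $(\G,K)$ is a \emph{consensus network} if, for $u_0=0$ and all initial states, $x_i(k)=x_0(k)$ for all $i$ and all large $k$. Its \emph{depth} is the largest distance in $\G$ from the leader to a follower.
\end{dfn}

The depth is what a limited sensing range forces on a long formation. If it were unrestricted, every follower could listen to the leader directly.

Identify a signal $u$ with the series $\sum_ku(k)w^k$, so that $\wt u$ counts the instants at which $u$ is nonzero.

\begin{dfn}
Let all agents of a consensus network start in the same state. The \emph{Hamming gain} of the network is
$$\Gamma=\max_{1\le i\le N}\ \sup_{0<\wt u_0<\infty}\frac{\wt u_i}{\wt u_0}.$$
Let $\Gamma^*(D)$ be the least gain of a consensus network of depth at least $D$. The agent $(A,b)$ is \emph{string stabilizable} if $\Gamma^*$ is bounded.
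\end{dfn}

The minimum is taken over $K$, $N$ and all weighted digraphs, including those with cycles. Our aim is to determine how $\Gamma^*(D)$ grows.

\section{String Stability Conditions}

Define
$$\chi(w)=\det(I_n-wA),\quad T=1-\chi,\quad s=\deg T.$$
Then $T(0)=0$ and $T\neq0$. Moreover, $T$ is a monomial if and only if $\det(\lambda I_n-A)$ has two terms. For $h\in\F[t]$ write
$$\|h\|=\wt h(T(w)).$$
This quantity is subadditive and submultiplicative. The first lemma passes from networks to polynomials. The spectral condition in its proof appears in \cite{xu14} for DAGs and, as a sufficient condition, in \cite{hen26}.

\begin{lem}\label{lemNet}
A consensus network has finite depth $D$, and there are nonzero $h_0=1,h_1,...,h_N\in\F[t]$ such that

(i) $u_i=h_i(T)u_0$, and hence $\Gamma=\max_i\|h_i\|$;

(ii) $\ord h_i$ takes at least $D+1$ different values;

(iii) the $h_i$ span the space of all polynomials of degree at most $R$, for some $R\ge D$.
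\end{lem}

{\bf Proof:} For $u_0=0$, the errors $x_i-x_0$ evolve under $I_N\otimes A-L\otimes bK$, and consensus means that this matrix is nilpotent. Put $g=wK(I_n-wA)^{-1}b$, so that $\det(I_n-w(A-\lambda bK))=\chi(1+\lambda g)$. Triangularizing $L$ over the algebraic closure, we see that consensus holds if and only if
\begin{equation}\label{eqnLoop}
\chi\,(1+\lambda g)=1
\end{equation}
for every eigenvalue $\lambda$ of $L$. This reads $\lambda g=T/(1-T)\ne0$. So $L$ has a single eigenvalue $d$, and $d\in\F\setminus\{0\}$.

Write $L=d(I_N-M)$ with $M$ nilpotent, and put $M_{i0}=a_{i0}/d$. The vector $(M_{i0})_{i\ge1}$ equals $(I_N-M)\mathbf 1$. Define
$$(h_1,...,h_N)^\top=t(I_N-tM)^{-1}(I_N-M)\mathbf 1.$$
These are polynomials with $h_i(1)=1$, and
\begin{equation}\label{eqnRec}
h_i=t\sum_{j=0}^NM_{ij}h_j,\qquad i=1,...,N.
\end{equation}
For equal initial states, $u_i=g\sum_ja_{ij}(u_j-u_i)$. Since $dg=T/(1-T)$, this is $u_i=T\sum_jM_{ij}u_j$, which gives (i).

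For $j\neq i$, $M_{ij}\ne0$ exactly when there is an edge from $j$ to $i$. If some followers were unreachable from the leader, (\ref{eqnRec}) would fail for the one with the least $\ord h_i$. So $D$ is finite. For $0\le l\le D$, let $\nu_l$ be the least $\ord h_i$ among the agents at distance at least $l$ from the leader. Then (\ref{eqnRec}) gives $\nu_{l+1}\ge\nu_l+1$, which proves (ii).

Let $R=\max_i\deg h_i\ge\nu_D\ge D$. By (\ref{eqnRec}), the span of the $h_i$ is closed under $h\mapsto(h-h(0))/t$. It therefore contains a polynomial of each degree up to $R$, which proves (iii). \hfill$\Box$

The second lemma goes in the opposite direction.

\begin{lem}\label{lemBuild}
Partition $\{0,...,N\}$ into $D+1$ intervals, the first being $\{0\}$. Let $\phi_0=1,\phi_1,...\in\F[t]$ satisfy $\deg\phi_j=j$. Suppose that $\|t^\nu\phi_j\|\le W$ whenever $\nu$ is the first point of an interval and $\nu+j$ lies in that interval. Then there is a consensus network on a DAG with $N$ followers, depth at least $D$ and gain at most $2W$.
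\end{lem}

{\bf Proof:} For $i=\nu+j$ as above, put
$$f_i=t^\nu\big(\phi_j+1-\phi_j(1)\big).$$
Then $f_0=1$, $\deg f_i=i$, $f_i(1)=1$ and $\|f_i\|\le2W$.

Let $i\ge1$, and let $\nu'$ be the first point of the interval preceding that of $i$. The $f_m$ with $\nu'\le m<i$ form a basis of the multiples of $t^{\nu'}$ of degree less than $i$. Hence
$$f_i=t\sum_{m=\nu'}^{i-1}a_{im}f_m$$
for some $a_{im}\in\F$. Use these as the weights. The graph is a DAG, and setting $t=1$ shows that all in-degrees equal $1$. Any $K$ with $A-bK$ nilpotent therefore gives consensus, and $h_i=f_i$ by (\ref{eqnRec}). An edge advances by at most one interval, so the depth is at least $D$. \hfill$\Box$

\subsection{Lemmas on Sparse Polynomials}

In the next two lemmas, $T\in\F[w]$ is any polynomial with $T(0)=0$ and at least two terms, and $s=\deg T$. If $T(w)=T_1(w^k)$, replacing $T$ by $T_1$ preserves $\|\cdot\|$ and does not increase $s$. So in both proofs we assume that the exponents of $T$ have greatest common divisor $1$. In particular, the derivative $T'$ is nonzero.

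The first lemma says that sparse composite polynomials cannot span. Its proof confines coefficients to a finite set by iterating a $p$-map, a device from \cite{chr80},\cite{der07}.

\begin{lem}\label{lemSpan}
There are $c,\varepsilon>0$, depending only on $p$ and $T$, such that every spanning set of the polynomials of degree at most $R$ contains an $h$ with $\|h\|\ge cR^\varepsilon$.
\end{lem}

{\bf Proof:} We construct a nonzero map that annihilates all sparse composite polynomials.

\emph{Step 1: the field.} The polynomial $T$ has a nonzero root $\xi$ in the algebraic closure of $\F$. Let $\Psi(X,Y)\in\F[X,Y]$ be an irreducible factor of $T(Y)-T(X)$ with $\Psi(0,\xi)=0$. It can be taken monic in $Y$. Let $\OO=\F[X,Y]/(\Psi)=\F[x,y]$, with fraction field $\KK$. The kernel of $(x,y)\mapsto(0,\xi)$ gives a valuation $v$ with
$$v(x)>0,\qquad v(y)=0.$$
Put $\tau=T(x)=T(y)$. Both $x$ and $y$ are transcendental over $\F$, and $T'\ne0$, so $\KK$ is separable over $\F(\tau)$.

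\emph{Step 2: a finite set of coefficients.} For real $k\geq0$, let $\OO_k$ be the $\F$-span of the $x^ay^{a'}$ with $a+a'\le k$. Take a nonzero $p$-map $\Lambda$. After multiplying it by a common denominator, we have $\Lambda(x^ay^{a'})\in\OO_C$ for some $C$ and all $a,a'<p$. Then, for $z\in\{x,y\}$ and $a\ge0$,
$$\Lambda(\OO_kz^a)\subset\OO_{k/p+C+1}\,z^{\lfloor a/p\rfloor}.$$
Let $B=\OO_{2C+3}$, a finite set. Iterating gives
\begin{equation}\label{eqnContract}
\Lambda^j(\OO_kz^a)\subset Bz^{\lfloor a/p^j\rfloor}\quad\text{if }p^j\ge k.
\end{equation}
A \emph{$z$-term} is an element $\beta z^a$ with $\beta\in B\setminus\{0\}$ and $a\ge0$. If $\Phi$ is a sum of $z$-terms, let $|\Phi|_z$ be the least number needed. Thus $|\Phi|_z=0$ exactly when $\Phi=0$.

\emph{Step 3: the map.} Fix a power $q$ of $p$ with $q>|B|^2v(x)$. A \emph{$z$-type} is a $z$-term $\beta z^a$ with $a<q$. Every $z$-term is a $z$-type times a power of $z^q$. Call an $x$-type \emph{shared} if it is a $\KK^q$-multiple of a $y$-type. If $\beta x^a\in\KK^q\beta'y^{a'}$, then
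$$a\,v(x)\equiv v(\beta')-v(\beta)\pmod q.$$
For given $\beta,\beta'$ this has at most $v(x)$ solutions $a<q$. So there are fewer than $q=[\KK:\KK^q]$ shared types, and some nonzero $q$-map $\sigma$ vanishes on all of them.

For each $x$-type $\alpha$ and each $y$-type $\alpha'$, fix $q$-maps $\sigma_1,\sigma_2$ with
$$\sigma=\sigma_1+\sigma_2,\qquad\sigma_1(\alpha)=\sigma_2(\alpha')=0.$$
If $\alpha,\alpha'$ are independent over $\KK^q$, this is done by prescribing $\sigma_1(\alpha)=0$ and $\sigma_1(\alpha')=\sigma(\alpha')$. Otherwise $\alpha$ is shared, and we take $\sigma_1=\sigma$.

Multiply $\sigma$ and these finitely many maps by one common denominator, so that they send all types into some $\OO_k$. Choose $j$ with $p^j\ge k$, and put $\Theta=\Lambda^j\circ\sigma$ and $Q=p^jq$. Then $\Theta$ is a surjective $Q$-map.

\emph{Step 4: descent.} Let $\Phi\neq0$ be both a sum of $x$-terms and a sum of $y$-terms. Take shortest representations, and let $\alpha,\alpha'$ be their most frequent types. Each accounts for at least a fraction $\gamma=1/(q|B|)$ of the terms of its representation. With the maps fixed for this pair,
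$$\Theta\Phi=\Phi_1+\Phi_2,\qquad\Phi_i=\Lambda^j(\sigma_i(\Phi)).$$
By (\ref{eqnContract}), $\Lambda^j\circ\sigma_i$ sends every $z$-term to a $z$-term or to zero. For $i=1$ it kills the terms of type $\alpha$, and for $i=2$ those of type $\alpha'$. Therefore
$$|\Phi_i|_x|\Phi_i|_y\le(1-\gamma)|\Phi|_x|\Phi|_y,\qquad i=1,2.$$
By induction on $r$, it follows that $\Theta^r\Phi=0$ whenever $|\Phi|_x|\Phi|_y<(1-\gamma)^{-r}$.

For $h\in\F[t]$, the element $h(\tau)=h(T(x))=h(T(y))$ has $|h(\tau)|_x\le\|h\|$ and $|h(\tau)|_y\le\|h\|$. Let $r=\lfloor\log_Q(R+1)\rfloor$. Since $\Theta^r$ is a nonzero $Q^r$-map, it does not vanish on all of $1,\tau,...,\tau^{Q^r-1}$. It is $\F$-linear, so $\Theta^r(h(\tau))\ne0$ for some $h$ in the spanning set. For this $h$ we get $\|h\|^2\ge(1-\gamma)^{-r}$, which proves the lemma. \hfill$\Box$

The next lemma will give, in every degree, a composite polynomial that saves a power of the degree.

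\begin{lem}\label{lemGap}
There are a power $q>1$ of $p$ and polynomials $\psi_0=1,\psi_1,...,\psi_{q-1}\in\F[t]$, with $\deg\psi_j=j$, having the following property. If $g_0,...,g_{k-1}\in\F[t]$ have degrees less than $q$, and $g_i\in\{\psi_0,...,\psi_{q-1}\}$ for at least $z$ indices $i$, then
\begin{equation}\label{eqnGap}
\Big\|\prod_{i=0}^{k-1}g_i^{q^i}\Big\|\le s\,q^k(1-1/q)^z.
\end{equation}
\end{lem}

{\bf Proof:} The \emph{window} of $h$ at $a\ge0$ is the vector of coefficients of $w^a,...,w^{a+s-1}$ in $h(T)$. Call $a$ \emph{$C$-free} if every vector in $\F^s$ is the window at $a$ of some $h$ with $s\deg h\le a+C$.

\emph{Step 1: every infinite arithmetic progression contains an $a$ that is $C$-free for some $C$.} Suppose not. Then for each $a$ in the progression, some nonzero $(c_0,...,c_{s-1})\in\F^s$ is orthogonal to all windows at $a$. Van der Waerden's theorem \cite{wae27} says that a finite colouring of the positive integers has arbitrarily long monochromatic progressions. So one vector serves for $s$ values $a=a_1+ik$, $0\le i<s$, with $k\ge1$.

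Let $w_1,...,w_s$ be the roots of $T(w)=t$ in an algebraic closure of $\F(t)$. They are distinct and transcendental over $\F$. As power series in $w$,
$$\sum_{m\ge0}\frac{T^m}{t^{m+1}}=\frac1{t-T}=\sum_{j=1}^s\frac1{T'(w_j)(w_j-w)}.$$
Comparing coefficients gives, for the $s$ values of $a$,
$$\sum_{j=1}^s\xi_jw_j^{-a}=0,\qquad \xi_j=\frac{\sum_lc_lw_j^{-l-1}}{T'(w_j)}\ne0.$$
By Vandermonde's determinant, two of the $w_j^k$ coincide. So $T(\omega w_j)=T(w_j)$ for some $j$ and some root of unity $\omega\ne1$. As $w_j$ is transcendental, $T(\omega w)=T(w)$ identically. This contradicts the assumption on the exponents of $T$.

\emph{Step 2: if $a$ is $C$-free and $q_1>a+C$ is a power of $p$, then $a+sq_1i$ is $C$-free for all $i\ge0$.} Let $s\deg h\le a+C$. The exponents of $T^{q_1i}$ are multiples of $q_1$. Hence $T^{q_1i}h(T)$ equals $w^{sq_1i}h(T)$ times the leading coefficient of $T^{q_1i}$, plus terms of degree less than $sq_1i$. The polynomials $t^{q_1i}h$ thus realize all windows at $a+sq_1i$.

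\emph{Step 3: for some $C\ge s$, there is an infinite progression $\Pi$ of $C$-free integers whose difference is a power of $p$.} Let $s'$ be the largest divisor of $s$ prime to $p$. Start with $\Pi=\{0,1,...\}$, and treat the classes modulo $s'$ in turn. By Step 1, the current class contains a $C$-free $a\in\Pi$ for some $C$. Replace $\Pi$ by the subprogression $\{a+(s/s')q_1i:i\ge0\}$, where $q_1$ is a large power of $p$. Its members in the current class are the numbers $a+sq_1i$, which are $C$-free by Step 2. At the end, take $C$ to be the maximum of $s$ and the constants used.

\emph{Step 4: the polynomials $\psi_j$.} Choose $a_1,a_2\in\Pi$ with $a_2>a_1+C$. Let $q>a_2+C$ be a power of $p$ divisible by the difference of $\Pi$. Given $j<q$, pick $a_*\in\{a_1,a_2\}$ such that $sj\bmod q$ is not in $[a_*,a_*+C]$.

Start from $t^j$, and go through the numbers $a=a_*+qi\le sj$, $i\ge0$, in decreasing order. Each is $C$-free and satisfies $a+C<sj$. Subtract a polynomial $h$ with $s\deg h\le a+C$ so that the window at $a$ becomes zero. This changes neither the leading term nor the windows already cleared. Let $\psi_j$ be the result. Then $\psi_0=1$, and no exponent of $\psi_j(T)$ is congruent to any of $a_*,...,a_*+s-1$ modulo $q$.

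\emph{Step 5: counting.} Every exponent of $\prod_ig_i(T)^{q^i}$ has the form $\sum_ie_iq^i$ with $e_i\in\supp g_i(T)$, so $e_i\le s(q-1)$. When this sum is written in base $q$, all carries lie in $\{0,...,s-1\}$. If $g_i=\psi_j$, the $i$-th digit therefore differs from $a_*+s-1$, where $a_*$ is the number chosen for $j$. The exponent is determined by its $k$ lowest digits and the last carry, and (\ref{eqnGap}) follows. \hfill$\Box$

In the last lemma, inequality (\ref{eqnMCJ}) is the one of \cite{mas73}. We prove a finer statement, which also yields the uncertainty principle (\ref{eqnUP}).

\begin{lem}\label{lemUP}
Let $0\neq f\in\F[w]$ and $\hat f(w)=f(w+1)$. For $a\in\supp f$, let $E(f,a)$ be the set of $e$ such that $a$ is the smallest element of $\supp f$ dominating $e$. Then $\wt\hat f\ge|E(f,a)|$. Consequently,
\begin{align}
\wt\hat f&\ge P(\ord f),\label{eqnMCJ}\\
\wt f\cdot\wt\hat f&\ge P(a)\quad\text{for all }a\in\supp f.\label{eqnUP}
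\end{align}
\end{lem}

{\bf Proof:} Inequality (\ref{eqnMCJ}) is the case $a=\ord f$. Inequality (\ref{eqnUP}) follows because each $e\preceq a$ lies in one of the $\wt f$ sets $E(f,\cdot)$. We prove the first assertion by induction on $r$, where $\deg f<p^r$. It is clear for $r=0$.

Write $f=\sum_{k<p}w^kf_k(w^p)$. Then
$$\hat f=\sum_{l<p}w^l\hat g_l(w^p),\qquad g_l=\sum_{k\ge l}\binom klf_k,$$
so $\wt\hat f=\sum_l\wt\hat g_l$. Write $a=a_0+pa'$ with $0\le a_0<p$. For $0\le k\le a_0$ put
$$E_k=\{e':k+pe'\in E(f,a)\}.$$
Note that $a'\in E_{a_0}$, and let $k_0$ be least with $E_{k_0}\ne\emptyset$. Let $\varphi_k$ be the coefficient of $w^{a'}$ in $f_k$, and put $\varphi=\sum_{k<p}\varphi_kw^k$. Then $\varphi_{a_0}\ne0$. For $k_0\le k<a_0$ we have $\varphi_k=0$, because $k+pa'$ is smaller than $a$ and dominates an element of $E(f,a)$. The coefficient of $w^{a'}$ in $g_l$ equals that of $w^l$ in $\hat\varphi$.

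A nonzero polynomial of degree less than $p$ with a nonzero root of multiplicity $m$ has more than $m$ terms. Indeed, applying $(w\,d/dw)^i$ for $i<m$ and evaluating at the root gives a Vandermonde system in the exponents, which are distinct modulo $p$. For $k_0\le k\le a_0$, the $k$-th derivative of $\hat\varphi$ vanishes at $-1$ to order exactly $a_0-k$. So at least $a_0-k+1$ indices $l\ge k$ have $a'\in\supp g_l$. Going from $k=a_0$ down to $k_0$, we can choose distinct indices $l_k\ge k$ with $a'\in\supp g_{l_k}$.

We claim that $E_k\subset E(g_{l_k},a')$. Let $e'\in E_k$, so that $e'\preceq a'$. Suppose that some $a''<a'$ in $\supp g_{l_k}$ dominates $e'$. Then $a''\in\supp f_{k'}$ for some $k'\ge k$. So $k'+pa''$ lies in $\supp f$, is smaller than $a$, and dominates $k+pe'$, a contradiction. By induction,
$$\wt\hat f\ge\sum_{k=k_0}^{a_0}\wt\hat g_{l_k}\ge\sum_{k=k_0}^{a_0}|E_k|=|E(f,a)|.$$
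\hfill$\Box$

\subsection{Theorems}

Recall that $A$ is not nilpotent and $(A,b)$ is stabilizable. The first theorem applies to agents of every order.

\begin{thm}\label{thmMain}
Under protocol (\ref{eqnControl}), $(A,b)$ is string stabilizable if and only if $\det(\lambda I_n-A)$ has exactly two terms, and then $\Gamma^*\equiv1$. If it has at least three terms, then:

(i) every consensus network on a tree of depth $D$ has $D/(ps)\le\Gamma\le sD$;

(ii) there are $c_1,c_2,\varepsilon>0$, depending only on $p$ and $A$, such that for all $D\ge1$,
$$c_1D^{\varepsilon}\le\Gamma^*(D)\le c_2D^{1-\varepsilon}.$$
The upper bound is achieved on DAGs with $O(D)$ followers.
\end{thm}

{\bf Proof:} On a tree, the eigenvalues of $L$ are the in-degrees, so these all equal $d$. By (\ref{eqnRec}), an agent at distance $l$ has $h_i=t^l$. Hence $\Gamma=\max_{l\le D}\wt T^l$. If $T$ is a monomial, a chain with unit weights has gain $1$. Assume from now on that $T$ has at least two terms.

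(i) The upper bound is clear. Write $T=w^kT_1$ with $T_1(0)\ne0$, and let $q$ be the largest power of $p$ with $q\le D+1$. Then $T_1^{q-1}\equiv T_1(0)/T_1\pmod{w^q}$. The series $1/T_1$ has a nonzero constant term. It never has $s$ consecutive zero coefficients, since its recurrence would then make it a polynomial. So $\wt T^{q-1}\ge q/s\ge D/(ps)$.

(ii) The lower bound follows from Lemmas \ref{lemNet} and \ref{lemSpan}. For the upper bound, take $q$ and $\psi_j$ from Lemma \ref{lemGap}. For $j=\sum_ij_iq^i$ in base $q$, put $\phi_j=\prod_i\psi_{j_i}^{q^i}$, which has degree $j$.

Let $N+1=q^{2r}$. Call $m<q^r$ \emph{regular} if at least $r/(2q)$ of its $r$ base-$q$ digits are zero. Partition $\{0,...,N\}$ into the intervals $[mq^r,(m+1)q^r)$, and cut those with regular $m$ into single points. The first interval is then $\{0\}$. By the law of large numbers, there are $(1-o(1))q^{2r}$ intervals as $r\to\infty$.

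Each polynomial $t^\nu\phi_j$ required by Lemma \ref{lemBuild} is a product as in (\ref{eqnGap}) with $k=2r$. For a single point, at least $r/(2q)$ of the $g_i$ equal $1=\psi_0$. For an uncut interval, $g_0,...,g_{r-1}$ are among the $\psi_j$. So we may take
$$W=s\,q^{2r}(1-1/q)^{r/(2q)}=s(N+1)^{1-\varepsilon'},$$
where $\varepsilon'>0$ does not depend on $r$. Given $D$, choose the least $r$ that yields at least $D+1$ intervals. Then $N=O(D)$, and Lemma \ref{lemBuild} gives gain $O(D^{1-\varepsilon'})$. Finally, let $\varepsilon$ be the smaller of $\varepsilon'$ and the exponent in Lemma \ref{lemSpan}. \hfill$\Box$

\begin{rem}
The advantage over trees requires positive characteristic. Lemma \ref{lemNet} holds over any field, and it gives an $h_i$ divisible by $t^D$. If $T$ is not a monomial, $h_i(T)$ then has a nonzero root of multiplicity at least $D$. In characteristic zero, the Vandermonde argument used in Lemma \ref{lemUP} (Haj\'os' lemma) gives $\Gamma\ge D+1$ on every graph.
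\end{rem}

\begin{rem}
The gain also measures sensitivity to random errors. Suppose that each $u_0(k)$, independently, is uniform on $\F$ with probability $\pi$ and zero otherwise. For large $k$, $u_i(k)$ is nonzero with probability $(1-1/p)(1-(1-\pi)^{\|h_i\|})$. So once $\pi\Gamma$ is large, each such input symbol of the worst follower is nearly uniform.
\end{rem}

For second-order agents the exponent can be found exactly.

\begin{thm}\label{thmSecond}
Suppose that $\det(\lambda I_n-A)=\lambda^{n-2}(\lambda^2+\alpha_1\lambda+\alpha_2)$ with $\alpha_1\alpha_2\ne0$. Under protocol (\ref{eqnControl}), there is $C$, depending only on $p$, such that for all $D\ge2$,
$$\Big(\frac{D+1}{p}\Big)^{\theta_p}\le\Gamma^*(D)\le C\big(D\log^{3/2}D\big)^{\theta_p}.$$
The upper bound is achieved on DAGs.
\end{thm}

{\bf Proof:} Rescaling $w$ does not change $\|\cdot\|$, so we compute weights as if $T=c\,w(1-w)$ with $c\neq0$. Every polynomial has the form $f_0(T)+wf_1(T)$, and it is invariant under $w\mapsto1-w$ exactly when $f_1=0$. Thus $\F[T]$ is the ring of invariant polynomials. In particular, $\wt\hat f=\wt f$ for $f\in\F[T]$.

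\emph{Lower bound:} Take a consensus network of depth at least $D$. With $R$ as in Lemma \ref{lemNet}, let $p^r\le R+1<p^{r+1}$. The monomial $w^{p^r-1}$ occurs in $T^{p^r-1}$, so by Lemma \ref{lemNet}(iii) it occurs in some $h_i(T)$. By (\ref{eqnUP}),
$$p^r\le\Gamma^2.$$
Next, $\ord h_i(T)=\ord h_i$. By Lemma \ref{lemNet}(ii) and (\ref{eqnMCJ}), at least $D+1$ integers $\nu<p^{r+1}$ satisfy $P(\nu)\le\Gamma$. Since $1\le\zeta(\beta)\le p$, for every $\beta\ge0$ we obtain
\begin{align*}
D+1&\le\sum_{\nu<p^{r+1}}\Big(\frac{\Gamma}{P(\nu)}\Big)^\beta=\Gamma^\beta\zeta(\beta)^{r+1}\\
&\le p\,\Gamma^{\beta+2\log_p\zeta(\beta)}.
\end{align*}
Minimizing over $\beta$ gives the lower bound.

\emph{Upper bound:} We first construct, for each $j\ge1$, a polynomial $\phi_j$ of degree $j$ with
\begin{equation}\label{eqnSqrt}
\|\phi_j\|\le4p\sqrt j.
\end{equation}
The idea is to share the digits of the degree between $w$ and $1-w$. A similar balancing occurs in depth-two circuits for the Sierpi\'nski matrix \cite{juk13}.

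Let $a=2j$ if $p$ is odd, and $a=2j+1$ if $p=2$. Let $q$ be the least power of $p$ with $a<q^2$, so that $q\le p\sqrt{3j}$. Write $a=a'+qa''$ with $0\le a',a''<q$, and put
$$f=w^{a'}(1-w^q)^{a''}+(1-w)^{a'}w^{qa''}.$$
The substitution $w\mapsto1-w$ exchanges the two summands, so $f\in\F[T]$. Also $\wt f\le2q$. For odd $p$, the numbers $a'$ and $a''$ have the same parity, so the coefficient of $w^a$ is $\pm2$. For $p=2$, the coefficient of $w^a$ is $0$ and that of $w^{a-1}$ is $a'\equiv1$. In both cases $\deg f=2j$. Hence $f=\phi_j(T)$ with $\deg\phi_j=j$, and (\ref{eqnSqrt}) holds. Put $\phi_0=1$.

Now fix $r\ge1$ and partition $[0,p^r)$ recursively. An interval $[mp^k,(m+1)p^k)$ with $k\ge1$ is split into $p$ equal parts whenever $P(m)\le p^{(r-k)/2}$. Intervals with $m=0$ and $k\ge1$ are always split, so the first final interval is $\{0\}$. Every final interval has a parent that was split, so it satisfies $P(m)\le p^{(r-k+1)/2}$. Since $\|t^{mp^k}\|=P(m)$, (\ref{eqnSqrt}) gives
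$$\|t^{mp^k}\phi_j\|\le4p^{(r+3)/2},\qquad0\le j<p^k.$$

It remains to count the intervals. Give the digit $e$ the score $\ln((e+1)/\sqrt p)$. If every initial segment of the $r$ digits of $\nu$, read from the most significant one, has total score at most $0$, then $\{\nu\}$ is a final interval. There are $Z_r$ digit strings of total score at most $0$. Each has a cyclic shift with the required property, namely one that starts after a largest partial sum. So there are at least $Z_r/r$ intervals.

By Lemmas \ref{lemCount} and \ref{lemBuild}, we obtain a DAG with gain at most $8p^{(r+3)/2}$ and depth at least $c'r^{-3/2}p^{r/(2\theta_p)}-1$, where $c'>0$ depends only on $p$. Take the least $r$ for which this bound is at least $D$. Then $r=O(\log D)$ and $p^{r/(2\theta_p)}=O(D\log^{3/2}D)$, which gives the upper bound. \hfill$\Box$

Finally, we allow memory. Replace (\ref{eqnControl}) by a common controller of order $\mu$,
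\begin{equation}\label{eqnDyn}
\begin{aligned}
\eta_i(k+1)&=F\eta_i(k)+Ge_i(k),\\
u_i(k)&=H\eta_i(k)+Ke_i(k),
\end{aligned}
\end{equation}
where $\eta_i\in\F^\mu$. Consensus now also requires the $\eta_i$ to vanish in finite time from all initial states. The gain is measured with $\eta_i(0)=0$.

Let $\rho$ be the least positive integer such that $\chi$ divides $1-cw^\rho$ for some $c\in\F$. It exists because $w$ is a unit of the finite ring $\F[w]/(\chi)$. As before, $s=\deg\chi$.

\begin{thm}\label{thmDyn}
If $\mu\ge\rho-s$, some controller (\ref{eqnDyn}) achieves consensus with gain $1$ on every chain with unit weights. If $\mu<\rho-s$, there are $c_1,\varepsilon>0$ such that $\Gamma\ge c_1D^\varepsilon$ for every controller (\ref{eqnDyn}) and every digraph of depth $D$ on which it achieves consensus.
\end{thm}

{\bf Proof:} Put $\chi_F=\det(I_\mu-wF)$ and
$$g=w\big(K+wH(I_\mu-wF)^{-1}G\big)(I_n-wA)^{-1}b.$$
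An eigenvalue $\lambda$ of $L$ contributes the closed-loop block
$$A_\lambda=\begin{pmatrix}A-\lambda bK&bH\\-\lambda G&F\end{pmatrix}.$$
Taking a Schur complement gives $\det(I-wA_\lambda)=\chi\chi_F(1+\lambda g)$. So (\ref{eqnLoop}) and the proof of Lemma \ref{lemNet} remain valid with $\chi\chi_F$ in place of $\chi$, and $\tilde T=1-\chi\chi_F$ in place of $T$.

If $\mu<\rho-s$, then $1\le\deg\tilde T<\rho$. By the minimality of $\rho$, $\tilde T$ has at least two terms, and Lemma \ref{lemSpan} applies to it. There are finitely many controllers of order $\mu$, so the constants can be chosen uniformly.

Now let $\mu\ge\rho-s$. The uncontrollable part of $(A,b)$ is nilpotent, so the controllable part has dimension $\bar n\ge s$. In control companion coordinates, the nonzero entries of $\chi(I_n-wA)^{-1}b$ are $w^{\bar n-1},...,w,1$. Hence some constant row $K_0$ satisfies $K_0(I_n-wA)^{-1}b=w^{s-1}/\chi$.

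The polynomial $\chi_1=(1-cw^\rho)/\chi$ has degree $\rho-s$ and constant term $1$. Realize the filter $u_i=(cw^{\rho-s}/\chi_1)K_0e_i$ in companion form, and pad the matrices with zeros if $\mu>\rho-s$. Then $\chi_F=\chi_1$ and $g=cw^\rho/(1-cw^\rho)$, so $\chi\chi_F(1+g)=1$. A chain with unit weights therefore reaches consensus, and its $i$-th follower has $u_i=(cw^\rho)^iu_0$. \hfill$\Box$

\begin{rem}
The loop $cw^\rho/(1-cw^\rho)$ is that of repetitive control \cite{har88}. Theorem \ref{thmDyn} shows that no topology can save any of its $\rho-s$ controller states. For a double integrator, $\rho=p$, and the threshold is $p-2$. If the characteristic polynomial of $A$ is primitive, the threshold is $(p^n-1)/(p-1)-n$.
\end{rem}

\subsection{Example}

Take double integrators over $\mathbb F_3$:
$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad b=\begin{pmatrix}0\\1\end{pmatrix},\quad K=(1,\,2).$$
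Then $A-bK$ is nilpotent and $T=2w+2w^2$. On a chain with unit weights, one input of the leader makes followers $1,...,10$ act
$$2,\ 3,\ 2,\ 4,\ 6,\ 3,\ 6,\ 9,\ 2,\ 4$$
times. So every consensus network on a tree of depth $10$ has gain $9$.

Now take $12$ followers. For $i\ne8,9$, let the only nonzero weight of follower $i$ be $a_{i,i-1}=1$. For the other two, let the nonzero weights be
\begin{align*}
(a_{85},a_{86},a_{87})&=(2,1,1),\\
(a_{96},a_{97},a_{98})&=(1,2,1).
\end{align*}
This is a DAG with all in-degrees equal to $1$, and follower $12$ is at distance $10$ from the leader. By (\ref{eqnRec}), $h_i=t^i$ for $i\ne8$, while $h_8=t^8+t^7+2t^6$ and
$$h_8(T)=2w^6+2w^7+2w^{10}+w^{13}+2w^{15}+w^{16}.$$
Since $\|t^{11}\|=6$ and $\|t^{12}\|=4$, the gain is $6$. By Theorem \ref{thmSecond}, the best gain at large depth is $D^{\theta_3+o(1)}$, with $\theta_3\approx0.5025$. By Theorem \ref{thmDyn}, one controller state per follower reduces it to $1$.

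\section{Conclusions}

We introduced a Hamming gain for leader-following networks of stabilizable single-input agents over $\F$. When the characteristic polynomial has at least three terms, static feedback gives polynomial growth with the depth on every topology, while suitable DAGs beat all trees by a power of the depth. We found the optimal exponent for second-order agents, and the least order of a common controller that removes the growth. The optimal exponent for general higher-order agents remains open. Our constructions give some followers many neighbors, and we do not know whether sublinear growth is possible when the number of neighbors is bounded.

\end{document}
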